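# A Short Proof That QDOT Is a Metric via a Single Left Inverse

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-weighted Distance Optimal Transport (QDOT) compares two Euclidean distributions through the distances from their points to a few weighted means. Its main theorem states that, if these means span the space of at least one of the distributions, QDOT vanishes exactly when the two are isometric. We give a short proof of this theorem in full generality. We write down the isometry at the outset, using a left inverse of the matrix of weighted means, and verify it with one expectation. The argument constructs no coupling, compares no Gram matrices, and needs no isomorphism criterion for metric measure spaces. We also give a brief proof that QDOT inherits the empirical convergence rate of the Wasserstein distance.

## 1 INTRODUCTION

The Wasserstein distance compares distributions on a common space, and it changes when one of them is moved rigidly. Gromov-Wasserstein distances (Sturm, 2006; Mémoli, 2011) remove both restrictions, at the price of a non-convex optimization problem. The QDOT paper (Anonymous, n.d.) instead attaches finitely many anchors to each distribution, describes every point by its distances to them, and transports these descriptions. Its main result, Theorem 1, says that this yields a metric on isometry classes under a dimension condition.

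The only earlier proof we know is in Appendix B.1 of that paper. It couples the two spaces and shows that their anchors have equal Gram matrices. It then expands each point in the anchors, shows that the coupled point has the same coefficients, and compares distances between pairs of points. Finally, it obtains an isometry from Sturm (2023, Lemma 1.10).

Related work concerns reconstruction from anchors. Recovering points from distances through Gram matrices is classical (Dokmanić et al., 2015), and anchor distances are used for finite point clouds by Delle Rose et al. (2023) and Bekci et al. (2024). Bendory et al. (2025) recover generic functions on spherical shells by first determining their degree-one components from a Gram matrix. Keresztély et al. (2026) use inner products with radially weighted barycenters as features, without claiming completeness.

Our argument rests on the fact that one matrix $A$, whose rows are the anchors, has two roles. The distances to the anchors reveal $AX$, and $A$ is itself a weighted average of $X^\top$. The first role gives a linear map $L$ between the two distributions, and the second forces $LL^\top=I$. Our contributions are as follows.

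**A Short Proof of the Metric Property.** We prove the theorem for arbitrary distributions in possibly different dimensions, with the dimension condition on one side only. The only cited facts are the metric axioms of the Wasserstein distance.

**A Short Convergence Argument.** Independently, we replace the moment lemmas behind the QDOT paper's convergence bound by a deterministic estimate for the anchors.

## 2 PRELIMINARY

A *Euclidean metric measure space* (mm-space) $\mathcal X$ is given by the law $\mu_X$ of a random vector $X\in\mathbb R^d$, together with the Euclidean norm $\|\cdot\|$. As in the QDOT paper, all spaces are centered: $\mathbb E\|X\|<\infty$ and $\mathbb EX=0$. We write $\overset{d}{=}$ for equality in law.

For $1\le p<\infty$ and Borel probability measures $\alpha,\beta$ on a finite-dimensional normed space, let

$$\mathcal W_p(\alpha,\beta)=\inf\big\{(\mathbb E\|U-V\|^p)^{1/p}:U\sim\alpha,\ V\sim\beta\big\}\in[0,\infty].$$

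This function is symmetric, satisfies the triangle inequality, and vanishes exactly when $\alpha=\beta$. It is finite on measures with finite $p$-th moments (Villani, 2009, Chapter 6).

**Definition 1 (Isometric mm-spaces)** *Two spaces $\mathcal X,\mathcal Y$ are isometric if there is a distance-preserving bijection $f:\operatorname{supp}\mu_X\to\operatorname{supp}\mu_Y$ with $f(X)\overset d=Y$.*

The QDOT paper's Definition 1 leaves preservation of the measure unstated, but its proof uses this notion through Sturm's lemma. The requirement is needed. Two points at distance one with masses $(1/3,2/3)$, and the same points with masses $(1/4,3/4)$, have different distances to their barycenters.

## 3 PROPOSED ARGUMENT

### 3.1 THE QDOT DISTANCE

We recall the construction of the QDOT paper, with its weights normalized. Fix $\sigma>0$, levels $q_1,\dots,q_k\in(0,1)$, and any norm on $\mathbb R^{k+1}$.

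**Definition 2 (Anchors)** *Let $r_i=\inf\{t:\mathbb P(\|X\|\le t)\ge q_i\}$. The weights and anchors of $\mathcal X$ are*

$$w_i^X(t)=\frac{e^{-\sigma(t-r_i)^2}}{\mathbb E\,e^{-\sigma(\|X\|-r_i)^2}},\qquad m_i^X=\mathbb E\big[w_i^X(\|X\|)\,X\big].\tag{1}$$

The anchors are that paper's quantile-weighted distance means. The column vector $w^X=(w_1^X,\dots,w_k^X)^\top$ is a bounded function determined by the law of $\|X\|$.

**Definition 3 (QDOT)** *Let $\phi^X(x)=(\|x\|,\|x-m_1^X\|,\dots,\|x-m_k^X\|)$. Then*

$$\mathcal{QD}_p(\mathcal X,\mathcal Y)=\mathcal W_p\big(\phi^X_\#\mu_X,\ \phi^Y_\#\mu_Y\big).$$

### 3.2 THEORETICAL RESULTS

We say that $\mathcal X$ satisfies the *dimension condition* if

$$\operatorname{span}\{m_1^X,\dots,m_k^X\}=\operatorname{span}(\operatorname{supp}\mu_X).\tag{2}$$

The QDOT paper asks that the anchors have the same dimension as the underlying set. The anchors and the origin lie in the affine hull of the support, so that hypothesis implies (2), whether dimension is read as linear or affine.

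**Theorem 1 (Metric Property; Theorem 1 of the QDOT paper)** *The function $\mathcal{QD}_p$ is nonnegative and symmetric, satisfies the triangle inequality, and vanishes on isometric pairs. Conversely, let $\mathcal X$ and $\mathcal Y$ lie in $\mathbb R^d$ and $\mathbb R^s$, and let at least one of them satisfy (2). If $\mathcal{QD}_p(\mathcal X,\mathcal Y)=0$, then they are isometric.*

*Thus $\mathcal{QD}_p$ is a metric on the isometry classes satisfying (2), with finite values on those having finite $p$-th moments.*

The proof is in Appendix A.1. For the second result, let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu_X$, and let $\mathcal X_n$ be the corresponding space after centering.

**Theorem 2 (Transfer of the Wasserstein Rate)** *Suppose that $\mathbb E\|X\|^p<\infty$ and that the distribution function $F$ of $\|X\|$ has a positive derivative at each $r_i$. Then $\mathcal{QD}_p(\mathcal X,\mathcal X_n)\to0$ almost surely, and for a constant $K$ independent of $n$,*

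$$\mathbb E\,\mathcal{QD}_p(\mathcal X,\mathcal X_n)\le K\big(\mathbb E\,\mathcal W_p(\mu_X,\mu_n)+n^{-1/2}\big).$$

The proof is in Appendix A.2. For $d\ge2$, this gives the QDOT paper's rate $O(n^{-1/d})$ whenever the Wasserstein distance has that rate, which that paper's proof also takes as an input. This proviso cannot be dropped, as Appendix A.3 shows.

## 4 CONCLUSION

The metric property of QDOT reduces to the matrix identity $A=BL^\top$, multiplied on the left by an inverse of $A$. Gaussian kernels and quantiles play no part in this argument. It applies unchanged to any bounded, normalized radial weights determined by the law of $\|X\|$. We have not treated the integral variant IQDOT, whose features omit the coordinate $\|x\|$.

## REFERENCES

- Anonymous. QDOT: An efficient quantile-weighted distance metric for geometric comparison via optimal transport. Manuscript, n.d.
- B. Bekci, N. Navab, F. Tombari, and M. Saleh. ESCAPE: Equivariant shape completion via anchor point encoding. arXiv:2412.00952, 2024.
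- T. Bendory, D. Edidin, J. Katz, and S. Kreymer. Orbit recovery for spherical functions. arXiv:2508.02674, 2025.
- V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, and P. Barceló. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. *NeurIPS*, 2023.
- I. Dokmanić, R. Parhizkar, J. Ranieri, and M. Vetterli. Euclidean distance matrices: Essential theory, algorithms and applications. arXiv:1502.07541, 2015.
- N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 2015.
- Z. Keresztély, Z. Sun, I. Batatia, F. Huszár, C. Ortner, and G. Csányi. BAD is good: Barycentre augmented distances are informative high body order features. arXiv:2612.13189, 2026.
- F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11, 2011.
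- K.-T. Sturm. On the geometry of metric measure spaces. *Acta Mathematica*, 196, 2006.
- K.-T. Sturm. *The Space of Spaces: Curvature Bounds and Gradient Flows on the Space of Metric Measure Spaces*. Memoirs of the AMS, 2023.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A PROOFS

### A.1 PROOF OF THEOREM 1

Nonnegativity, symmetry and the triangle inequality come from $\mathcal W_p$. Moreover, $\mathcal{QD}_p(\mathcal X,\mathcal Y)=0$ if and only if $\phi^X(X)\overset d=\phi^Y(Y)$.

**Zero distance implies isometry.** By symmetry, assume that $\mathcal X$ satisfies (2), and replace $\mathbb R^d$ by the span of its support. Let $A$ and $B$ be the matrices whose rows are the anchors of $\mathcal X$ and $\mathcal Y$. By (2), $A$ has a left inverse $C$. Put $L=CB$. We show that $L^\top$ is the required isometry.

*Step 1.* We have

$$\|X\|^2-\|X-m_i^X\|^2=2(AX)_i-\|m_i^X\|^2.$$

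Since $\mathbb EX=0$, subtracting from the left side its mean and halving gives $(AX)_i$. The same operation on $\phi^Y(Y)$ gives $(BY)_i$. The feature laws agree, so $(\|X\|,AX)\overset d=(\|Y\|,BY)$. Applying $C$ yields

$$(\|X\|,\,X)\overset d=(\|Y\|,\,LY).\tag{3}$$

*Step 2.* The norms have the same law, so $w^X=w^Y=:w$. By (1) and (3),

$$A=\mathbb E\big[w(\|X\|)\,X^\top\big]=\mathbb E\big[w(\|Y\|)\,(LY)^\top\big]=BL^\top.$$

Multiplying on the left by $C$ gives $I=LL^\top$. Hence $L^\top$ is a linear isometric embedding.

*Step 3.* Using $LL^\top=I$ and then (3), we get

$$\|Y-L^\top LY\|^2=\|Y\|^2-\|LY\|^2=0\quad\text{almost surely}.$$

Thus $Y=L^\top LY\overset d=L^\top X$. Being a homeomorphism onto a closed subspace, $L^\top$ therefore maps $\operatorname{supp}\mu_X$ onto $\operatorname{supp}\mu_Y$, and the spaces are isometric.

**Isometry implies zero distance.** Let $f$ be as in Definition 1. We may take $Y=f(X)$. Let $X'$ be an independent copy of $X$, and let $u$ be bounded and measurable with $\mathbb Eu(X)=1$. For $x\in\operatorname{supp}\mu_X$,

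$$\big\|x-\mathbb E[u(X)X]\big\|^2=\mathbb E\big[u(X)u(X')\,\langle x-X,\,x-X'\rangle\big].\tag{4}$$

By the law of cosines, the inner product is unchanged when $f$ is applied to all three points. Hence

$$\big\|x-\mathbb E[u(X)X]\big\|=\big\|f(x)-\mathbb E[u(X)Y]\big\|.$$

Taking $u=1$ gives $\|x\|=\|f(x)\|$, so the weights agree. Taking $u=w_i^X(\|\cdot\|)$ then gives $\phi^X(x)=\phi^Y(f(x))$, so $\mathcal{QD}_p(\mathcal X,\mathcal Y)=0$. In particular, $\mathcal{QD}_p$ depends only on isometry classes. $\square$

**Attribution.** Subtracting squared distances is the usual linearization in trilateration. The original proof uses it too, and it also averages against the common weights. Here, centering removes the unknown constants at once, and (3) allows us to work with a single linear map from then on. Identity (4) is classical, and its unweighted form is equivalent to the Barycenter Lemma of Delle Rose et al. (2023). We use it only for the direction that the QDOT paper treats as holding by construction.

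### A.2 PROOF OF THEOREM 2

We write $\lesssim$ for an inequality up to a constant independent of $n$ and of the sample. Let $\delta=\mathcal W_p(\mu_X,\mu_n)$. The sample mean satisfies $\|\bar x\|\le\delta$, so the centered empirical measure $\nu$ satisfies $\mathcal W_p(\mu_X,\nu)\le2\delta$.

Let $\hat r_i$ and $\hat m_i$ be the quantiles and anchors of $\nu$. Since $\big|\|x-m_i^X\|-\|y-\hat m_i\|\big|\le\|x-y\|+\|m_i^X-\hat m_i\|$,

$$\mathcal{QD}_p(\mathcal X,\mathcal X_n)\lesssim\delta+\sum_{i=1}^k\|\hat m_i-m_i^X\|.\tag{5}$$

Fix $i$, drop it from the notation, and put $\eta=\delta+|\hat r-r|$.

**Anchors.** We claim that $\|\hat m-m^X\|\lesssim\eta$ for every sample. By Gaussian decay, the map

$$(x,t)\mapsto e^{-\sigma(\|x\|-t)^2}\,(1,x)$$

is Lipschitz on $\mathbb R^d\times[r-1,r+1]$. For $\eta\le1$, the numerator and denominator defining $\hat m$ are therefore within $O(\eta)$ of those defining $m^X$. The latter denominator is positive, so the claim holds whenever $\eta\le\eta_0$, for some constant $\eta_0>0$.

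Now let $\eta>\eta_0$. The empirical weight is a decreasing function of $g(x)=\big|\|x\|-\hat r\big|$. By Chebyshev's sum inequality, the weighted mean of $g$ is at most its unweighted mean. Hence

$$\|\hat m\|\le\hat r+\int g\,d\nu\le2\hat r+\int\|x\|\,d\nu\lesssim1+\eta\lesssim\eta.$$

Also $\|m^X\|\lesssim\eta$ in this case, which proves the claim.

**Quantiles.** Let $F_n$ be the empirical distribution function of the uncentered sample norms, and let $\tilde r$ be its $q$-quantile. Then $|\hat r-\tilde r|\le\|\bar x\|\le\delta$.

Since $F(r)=q$ and $F'(r)>0$, there are $c,\varepsilon>0$ such that $F(r+t)\ge q+ct$ and $F(r-t)\le q-ct$ for $0<t\le\varepsilon$. Hoeffding's inequality bounds each one-sided deviation of size $a$ of an empirical frequency by probability $e^{-2na^2}$. For these $t$, it gives

$$\mathbb P(|\tilde r-r|>t)\le\mathbb P\big(F_n(r+t)<q\big)+\mathbb P\big(F_n(r-t)\ge q\big)\le2e^{-2nc^2t^2}.\tag{6}$$

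Markov's inequality gives $(1-q)\tilde r\le\int\|x\|\,d\mu_n\le\mathbb E\|X\|+\delta$. Thus $|\tilde r-r|\lesssim1+\delta$, and consequently

$$\eta\lesssim\delta+\min\{|\tilde r-r|,\varepsilon\}.$$

Integrating (6) over $(0,\varepsilon)$ shows that the last term has expectation $O(n^{-1/2})$. Together with the anchor estimate and (5), this proves the bound.

Finally, (6) and the Borel–Cantelli lemma give $\tilde r\to r$ almost surely. By the strong law, $\mu_n$ converges almost surely to $\mu_X$ both weakly and in $p$-th moment. These two properties together are equivalent to $\delta\to0$ (Villani, 2009, Theorem 6.9). Almost sure convergence now follows from (5). $\square$

### A.3 DISCUSSION OF THE RATE

The QDOT paper states the rate $O(n^{-1/d})$ for all $d\ge2$. The separated-support example of Fournier & Guillin (2015, Section 1.2) adapts to show that this can fail when $d<2p$.

Let $X$ be uniform on $\{\|x\|\le1\}\cup\{2\le\|x\|\le3\}$. Let $\alpha$ be the mass of the inner ball, and take all $q_i\ne\alpha$. All moments are finite and $F'(r_i)>0$.

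Let $N$ be the number of samples in the inner ball. When $\|\bar x\|\le1/4$, any transport between the laws of the first feature coordinate must move mass at least $|N/n-\alpha|$ by at least $3/4$. The event $\|\bar x\|\le1/4$ has probability tending to one. By the central limit theorem, the probability that $|N/n-\alpha|\ge n^{-1/2}$ has a positive limit. Therefore, for large $n$,

$$\mathbb E\,\mathcal{QD}_p(\mathcal X,\mathcal X_n)\gtrsim n^{-1/(2p)},$$

which is not $O(n^{-1/d})$ when $d<2p$.
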